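# Weighted Envy-Freeness Beyond Additive Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

Envy-freeness up to one item is attainable for all monotone valuations when entitlements are equal, and its weighted version is attainable for all entitlements when valuations are additive. Chakraborty, Igarashi, Suksompong, and Zick asked what weighted envy should mean when neither assumption holds. We study all definitions under which an agent ranks pairs consisting of a bundle and a weight, with pairs of equal weight ranked by value.

For $n$ agents with monotone valuations over $m$ items, arbitrary real weights, and $0<\varepsilon\le 1/2$, we construct a *par value* for each valuation and weight. Some allocation leaves at most $\varepsilon m$ items unallocated and gives every agent at least her par value. In the same allocation, she considers every other agent to be at most at par once $O(\varepsilon^{-1}\log n\log^2(mn))$ items are removed.

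This is nearly optimal. Fix weights such that no $n-1$ agents have the same weight, and let $\varepsilon$ be sufficiently small. Every definition in our class that treats items symmetrically and approximately respects the weights on identical items requires $\Omega(\min\{1/\varepsilon,\sqrt{m/\log m}\})$ removals. For complete allocations, every definition in the class that agrees with weighted envy-freeness on additive valuations requires $\Omega(\sqrt{m/\log m})$ removals, even for three agents with submodular valuations.

## 1 Introduction

A basic test of a fair allocation is whether any participant would like to trade places with another [Foley 1967]. For indivisible items, this test can always be passed approximately. If the agents have equal entitlements and monotone valuations, some complete allocation is *envy-free up to one item* (EF1) [Lipton et al. 2004].

Entitlements are often unequal, however. Suppose that Ann paid for one third of a collection of tools and Ben paid for the rest. Chakraborty et al. [2021] proposed that such agents compare value per unit of weight. They showed that for additive valuations, the resulting envy can always be limited to one item (WEF1).

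They also observed that this approach breaks down without additivity. If Ben needs just one tool, and any tool will do, then no bundle is twice as good for him as Ann's nonempty bundle. If Ann values every tool and there are many tools, one of the two will be envious by many items. Chakraborty et al. left open the problem of finding an appropriate notion of weighted envy for non-additive valuations.

The example refutes one formula, but it leaves room for others. An agent could have her own exchange rate between weights, determined by her valuation. Ben, for instance, could regard one tool as adequate at either weight. What matters is that he applies the same exchange rate whichever weight he holds. In this article, we consider all such definitions together and ask how small envy can be made.

### 1.1 Our Contributions

In Section 2, we define an *envy standard*. It assigns to each valuation a ranking of pairs (bundle, weight) in which pairs of equal weight are ranked by value. Ordinary and weighted envy are both standards.

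In Section 3, we prove our main positive result (Theorem 3.1). For every $0<\varepsilon\le1/2$, we construct numbers $\operatorname{par}(v,\omega)$ that serve as both floors and ceilings. For any monotone valuations and real weights, there is an allocation that withholds at most $\varepsilon m$ items and has two properties:

- Agent $i$ values her own bundle at least at $\operatorname{par}(v_i,w_i)$.
- She values $j$'s bundle at most at $\operatorname{par}(v_i,w_j)$ after removing $O(\varepsilon^{-1}\log n\log^2(mn))$ items.

The bound does not depend on the weights, and par values do not depend on the other agents' valuations. For an additive valuation with small items, the par value is close to the weighted proportional share. The proof is existential.

In Section 4, we turn to complete allocations. A random allocation achieves $O(\sqrt{m\log n})$ items under a suitable standard. For three agents with weights $(1/5,2/5,2/5)$ and submodular valuations, every standard that agrees with weighted envy on additive valuations requires $\Omega(\sqrt{m/\log m})$ items (Theorem 4.2). Thus, among standards, the existence theorems for EF1 and WEF1 have no common generalization.

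In Section 5, we determine the trade-off between envy and withheld items. Fix weights such that no $n-1$ agents have the same weight. Consider the standards that treat items symmetrically and approximately respect the weights on identical items. For all sufficiently small $\varepsilon\ge0$, the best attainable number of removed items is $\min\{1/\varepsilon,\sqrt m\}$ up to polylogarithmic factors in $m$. Even for a small constant $\varepsilon$, it is $\Omega(\log m)$.

### 1.2 Related Work

The closest work is that of Montanari et al. [2024], who proposed two answers to the same open problem. Their transferable notion can be satisfied for matroid-rank valuations, but not for all submodular ones. Their marginal notion can be satisfied for submodular valuations, but for equal weights it is weaker than EF1. Both notions involve the value of the union of two bundles and fall outside our class. Recent extensions of WEF1 to mixed manna retain additivity [Teh 2026; Lin et al. 2026].

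Share-based notions give each agent a floor; see Babaioff and Feige [2024] for arbitrary entitlements. Our par values are related to the quantile shares of Babichenko et al. [2024] and the thinned version of Jain et al. [2026], which also measure a bundle against a random one. Those shares impose no ceiling on the other bundles. Akrami et al. [2026] combine share and envy guarantees for equal entitlements. Hollender et al. [2025] and Dupré la Tour and Fujii [2025] split items into nearly equal parts under non-additive valuations.

Several ingredients of our proofs have earlier sources. The potential function in Section 3 and the repeated halving in Section 5 are modeled on the analysis of the cup game [Dietz and Sleator 1987]. Trading a small change in density for a small number of deletions is reminiscent of an inequality of Talagrand [1995]. Square roots of likelihood ratios are a standard tool in probability. Discrepancy was used for lower bounds on envy by Manurangsi and Suksompong [2022], and rescaling a valuation exponentially to make it submodular is a known device (cf. Chambers and Echenique [2009]).

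## 2 Preliminaries

There are $n\ge2$ agents and a set $O$ of $m\ge2$ items. Agent $i$ has a weight $w_i>0$, with $\sum_iw_i=1$, and a valuation $v_i:2^O\to\mathbb R_{\ge0}$. All valuations are monotone and satisfy $v(\emptyset)=0$. The *counting valuation* is $v(S)=|S|$.

An *allocation* consists of disjoint bundles $A_1,\dots,A_n$. Items in no bundle are *withheld*, and the allocation is *complete* if there are none. We write
$$v^{-c}(S)=\min_{|C|\le c}v(S\setminus C),\qquad v^{+c}(S)=\max_{|C|\le c}v(S\cup C).$$

**Definition 2.1.** An *envy standard* $u$ assigns to every valuation $v$ and weight $\omega$ a strictly increasing function $u_{v,\omega}:\mathbb R_{\ge0}\to\mathbb R$. An allocation is *$u$-EF$c$* if, for all $i,j$,
$$u_{v_i,w_i}\big(v_i(A_i)\big)\ \ge\ u_{v_i,w_j}\big(v_i^{-c}(A_j)\big).$$
It is *weakly $u$-EF$c$* if this holds with $v_i^{+c}(A_i)$ in place of $v_i(A_i)$.

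A standard may depend on $O$ and on the whole weight vector. Once these are fixed, there are finitely many pairs (bundle, weight). Any complete and transitive ranking of them that orders pairs of equal weight by value can be represented as in the definition.

Between agents of equal weight, $u$-EF$c$ is ordinary envy-freeness up to $c$ items. The choice $u_{v,\omega}(x)=x/\omega$ gives WEF$c$. Our upper bounds use only removals. Our lower bounds hold for the weak version, and hence also for relaxations that copy or transfer items.

**Definition 2.2.** A standard is *neutral* if $u_{v,\omega}$ is unchanged when the items in $v$ are renamed. It is *$\tau$-accurate* if, for the counting valuation $v$, all weights $\omega,\omega'$ of agents, and all $s,s'\in\{0,\dots,m\}$,
$$\frac s\omega+\tau m<\frac{s'}{\omega'}\quad\Longrightarrow\quad u_{v,\omega}(s)<u_{v,\omega'}(s').$$

Accuracy concerns only one valuation. Its purpose is to exclude standards that ignore the weights.

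An *up-set* is a family of bundles closed under taking supersets. For an up-set $\mathcal U$, let $\partial^k\mathcal U$ be the up-set of bundles that belong to $\mathcal U$ after adding at most $k$ suitable items. The operation $\partial^k$ commutes with unions. Writing $\{f\ge z\}$ for $\{S:f(S)\ge z\}$, we have
$$\partial^a\{v^{-(a+b)}\ge z\}\subseteq\{v^{-b}\ge z\},\tag{1}$$
and likewise for strict inequalities.

The random set $R_p$ contains each item independently with probability $p$. We use the inequality of McDiarmid [1989]: if adding an item changes $f$ by at most $1$, then each of the events $f(R_p)\ge\mathbb Ef+t$ and $f(R_p)\le\mathbb Ef-t$ has probability at most $e^{-2t^2/m}$. The symbol $\log$ denotes the binary logarithm.

## 3 Almost Complete Allocations: Par Values

We begin with the positive result.

**Theorem 3.1.** *Given $m$, $n$, and $0<\varepsilon\le1/2$, there exist an integer $c=O(\varepsilon^{-1}\log n\log^2(mn))$ and numbers $\operatorname{par}(v,\omega)$, one for each monotone valuation $v$ and each $\omega\in(0,1)$, with the following property. For all valuations and weights of the $n$ agents, there is an allocation such that*

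1. *$v_i(A_i)\ge\operatorname{par}(v_i,w_i)$ for all $i$;*
2. *$v_i^{-c}(A_j)\le\operatorname{par}(v_i,w_j)$ for all $i,j$;*
3. *at most $\varepsilon m$ items are withheld.*

*Moreover, $\operatorname{par}(v,\omega)$ is nondecreasing in $\omega$, is invariant under renaming items, and satisfies*
$$\Pr\big[v(R_\omega)\ge\operatorname{par}(v,\omega)\big]>1-\tfrac1n,\qquad \Pr\big[v^{-c}(R_{(1-\varepsilon)\omega})\le\operatorname{par}(v,\omega)\big]>\tfrac12.\tag{2}$$

The allocation is $u$-EF$c$ for the neutral *par standard*
$$u_{v,\omega}(x)=\frac{x-\operatorname{par}(v,\omega)}{\omega}.\tag{3}$$
In particular, up to $c$ items, no agent has ordinary envy toward an agent of equal or smaller weight. Replacing $\operatorname{par}(v,\omega)$ by $\omega v(O)$ in (3) would give exactly weighted envy.

We first explain the idea of the proof. A random allocation typically gives an agent at least a low quantile of $v(R_\omega)$, and gives the others at most a high quantile. The difficulty is to use the same number on both sides.

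We will call certain up-sets *large*, and let par be the highest value attained on a large up-set. The bundles that satisfy agent $j$ then form a large up-set, while those to which agent $i$ objects do not. To remove all objectionable bundles, we need one of the two parts to stay large whenever a large up-set is cut in two. Probability does not have this property, since it can be halved. We construct a notion that does, provided that a few items may be deleted after each cut.

Throughout this section, let
$$\delta=\frac1{2n},\quad \varphi=\frac1{16mn},\quad \eta=\frac{\varphi^2}{16},\quad \lambda=\Big\lceil\frac2\varepsilon\ln\frac m\varphi\Big\rceil,\quad k_0=\Big\lceil32\lambda\ln\frac1\eta\Big\rceil,\quad k=3k_0.$$
None of these parameters depends on the weights.

### 3.1 Conditioning on One Bit

Fix a weight $\omega$ and an ordering of the items. For a random set $S$, let $S_{<o}$ be the part of $S$ preceding item $o$, and let $x_o=\Pr[o\in S\mid S_{<o}]$. The *load* of $S$, which depends only on its distribution, is
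$$\Psi(S)=\mathbb E\sum_{o\in O}(x_o/\omega)^\lambda .$$
By Jensen's inequality, replacing $x_o$ with the probability of $o\in S$ given any information that determines $S_{<o}$ yields an upper bound on the load.

The following lemma says that we can learn one bit about $S$ without increasing the average load, at the cost of a few deletions.

**Lemma 3.2.** *Let $S$ be a random set and $\beta:2^O\to\{0,1\}$. There exist a random bit $B$ and a random set $S'\subseteq S$ such that*

1. *$B$ is obtained by flipping $\beta(S)$ independently with probability $\eta$;*
2. *$\Pr[\,|S\setminus S'|>k_0]\le\eta$;*
3. *$\sum_{b\in\{0,1\}}\Pr[B=b]\cdot\Psi(S'\mid B=b)\le\Psi(S)$.*

*Proof.* Define $B$ as in (1) of the statement, and let $P_b$ be the distribution of $S$ given $B=b$. The distributions $P_0$ and $P_1$ have the same support. By Bayes' rule, every $T$ in this support satisfies
$$\frac{P_{1-b}(T)}{P_b(T)}=\frac{\Pr[B=1-b\mid S=T]}{\Pr[B=b\mid S=T]}\cdot\frac{\Pr[B=b]}{\Pr[B=1-b]}\ge\eta^2.\tag{4}$$

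For an item $o$, let $y_b=\Pr[o\in S\mid S_{<o},B=b]$. If $y_b>y_{1-b}$, put
$$d_b=\min\{1,\ \lambda(1-y_{1-b}/y_b)^2\},$$
and otherwise put $d_b=0$. We obtain $S'$ by deleting each $o\in S$ with probability $d_B$, using independent coins. Earlier deletions depend only on $S_{<o}$, $B$, and their own coins. Hence, given $S_{<o}$, $S'_{<o}$, and $B=b$, item $o$ belongs to $S'$ with probability $z_b=y_b(1-d_b)$.

*The load.* We first claim that for $s\in[0,1]$,
$$\max\{0,1-\lambda s^2\}^\lambda\le(1-s)^{\lambda-1}\big(1+(\lambda-1)s\big).\tag{5}$$
For $s<1$, the logarithm of the right-hand side has derivative
$$-\frac{\lambda(\lambda-1)s}{(1-s)(1+(\lambda-1)s)}\ge-\frac{\lambda^2s}{1-s^2},$$
where we used $\lambda\ge2$. The right-hand side is therefore at least $(1-s^2)^{\lambda^2/2}\ge\big((1-s^2)^{\lambda}\big)^\lambda$, and (5) follows from Bernoulli's inequality.

Now fix $o$ and $S_{<o}$. If $y_0=y_1$, then $z_0=z_1=x_o$. Otherwise, suppose by symmetry that $y_0<y_1$. Then $z_0=y_0$, and (5) with $s=1-y_0/y_1$ gives
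$$z_1^\lambda\le y_0^\lambda+\lambda y_0^{\lambda-1}(y_1-y_0).$$
Let $p=\Pr[B=1\mid S_{<o}]$, so that $x_o=y_0+p(y_1-y_0)$. By convexity,
$$(1-p)z_0^\lambda+pz_1^\lambda\le y_0^\lambda+\lambda y_0^{\lambda-1}(x_o-y_0)\le x_o^\lambda .$$
Taking expectations and summing over $o$ proves the third assertion.

*The number of deletions.* Condition on $B=b$, let $a=1+1/(8\lambda)$, and consider
$$M=a^{|S\setminus S'|}\sqrt{P_{1-b}(S)/P_b(S)}.$$
This is a product with one factor for each item. Given $S_{<o}$ and $S'_{<o}$, the factor of $o$ has expectation
$$\sqrt{y_0y_1}\Big(1+\frac{d_b}{8\lambda}\Big)+\sqrt{(1-y_0)(1-y_1)}\ \le\ 1-\frac H2+\frac{d_b\sqrt{y_0y_1}}{8\lambda},$$
where $H=(\sqrt{y_1}-\sqrt{y_0})^2$. If $d_b>0$, then $y_b>y_{1-b}$, and so
$$d_b\sqrt{y_0y_1}\le\lambda(y_1-y_0)^2/y_b\le4\lambda H.$$
Each factor thus has conditional expectation at most $1$, which gives $\mathbb EM\le1$. By (4), $\mathbb E\,a^{|S\setminus S'|}\le1/\eta$. Since $\ln a\ge1/(16\lambda)$, we have $a^{k_0}\ge\eta^{-2}$. Markov's inequality proves the second assertion. ∎

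### 3.2 Large Up-Sets

An up-set $\mathcal U$ is *large at $\omega$* if, for some ordering of the items, there is a random set $S$ with
$$\Psi(S)\le\delta\qquad\text{and}\qquad\Pr[S\notin\mathcal U]\le\varphi .$$
Largeness is preserved by enlarging $\mathcal U$, increasing $\omega$, or renaming items. The up-set $2^O$ is large, and the empty up-set is not.

Let $q=(1-\varepsilon/2)\omega$ and $\mathcal G=\{T:|T|\ge(1-\varepsilon)\omega m-k_0\}$.

**Lemma 3.3.** *The following hold at every weight $\omega$.*

(a) *If $\mathcal U$ is large, then $\Pr[R_\omega\in\mathcal U]>1-1/n$.*

(b) *If $\Pr[R_q\in\mathcal U]\ge1/2$, then $\partial^k\mathcal U$ is large.*

(c) *If $\mathcal U_0\cup\mathcal U_1$ is large, then $(\partial^k\mathcal U_b)\cap\mathcal G$ is large for some $b\in\{0,1\}$.*

*Proof.* We start with two observations.

First, any random set $S$ can be generated from independent uniform variables $\xi_o\in[0,1)$ by including $o$ when $\xi_o<x_o$. Couple it with $R_p=\{o:\xi_o<p\}$. Then
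$$\Pr[S\not\subseteq R_\omega]\le\sum_o\Pr[x_o>\omega]\le\Psi(S).\tag{6}$$
Given the earlier variables, $o$ belongs to $S\cup R_q$ with probability $\max\{x_o,q\}$. Since $m(q/\omega)^\lambda\le\varphi$,
$$\Psi(S\cup R_q)\le\Psi(S)+\varphi.\tag{7}$$

Second, suppose that $\Pr[S\in\mathcal U]=p\ge1/2$. Apply Lemma 3.2 to the indicator of $\mathcal U$, and condition on $B=1$. This event has probability at least $\max\{1/2,p-\eta\}$. We obtain a random set $S_1$ with
$$\Psi(S_1)\le\frac{\Psi(S)}{\max\{1/2,\,p-\eta\}},\qquad\Pr[S_1\notin\partial^{k_0}\mathcal U]\le4\eta.\tag{8}$$

Part (a) follows from (6), because $\delta+\varphi<1/n$. Part (b) follows from (8) with $S=R_q$, because $\Psi(R_q)\le\varphi$, $2\varphi\le\delta$, and $4\eta\le\varphi$.

For part (c), take a witness $S$ for $\mathcal U_0\cup\mathcal U_1$, keep its ordering, and modify it in four steps.

*Step 1.* By (8), there is a random set $S_1$ of load at most $\delta/(1-2\varphi)$ that lies in $\partial^{k_0}\mathcal U_0\cup\partial^{k_0}\mathcal U_1$ except with probability $4\eta$.

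*Step 2.* Apply Lemma 3.2 to $S_1$ and the indicator of $\partial^{k_0}\mathcal U_1$. Except with probability $6\eta$, we have $S_1'\in\partial^{2k_0}\mathcal U_B$. If both values of $B$ have probability at least $\varphi$, let $b$ be the value with the smaller conditional load. Otherwise, let $b$ be the more likely value. In either case, conditioning $S_1'$ on $B=b$ gives a random set $S_2$ with
$$\Psi(S_2)\le\frac{\Psi(S_1)}{1-\varphi}\le\frac\delta{1-3\varphi},\qquad\Pr[S_2\notin\partial^{2k_0}\mathcal U_b]\le\frac{6\eta}\varphi.$$

*Step 3.* Obtain $S_3$ by deleting each item of $S_2$ independently with probability $1/m$. More than $k_0$ items are deleted with probability at most $1/(k_0+1)!\le\eta$. Moreover,
$$\Psi(S_3)\le\Big(1-\frac1m\Big)\Psi(S_2)\le\Big(1-\frac1{2m}\Big)\delta .$$

*Step 4.* Let $S_4=S_3\cup R_q$, coupled as in (7). Since $\varphi=\delta/(8m)$, the load of $S_4$ is at most $\delta$. For $t=\varepsilon/2$, we have
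$$\mathbb Ee^{-t|R_q|}\le e^{-qm(1-e^{-t})}\le e^{-t(1-\varepsilon)\omega m},$$
so $\Pr[R_q\notin\mathcal G]\le e^{-tk_0}\le\eta$. Altogether, $S_4$ lies outside $(\partial^k\mathcal U_b)\cap\mathcal G$ with probability at most $6\eta/\varphi+2\eta\le\varphi$. ∎

The essential feature of part (c) is that its conclusion has the same parameters $\delta$ and $\varphi$ as its hypothesis.

### 3.3 Constructing the Allocation

*Proof of Theorem 3.1.* Let $d=k\lceil\log(n+1)\rceil$ and $c=3d+2k$. Applying Lemma 3.3(c) repeatedly shows that if a union of $n+1$ up-sets is large, then $\partial^d$ of one of them is large.

Define $\operatorname{par}(v,\omega)$ to be the greatest value $z$ of $v$ for which $\{v^{-(d+k)}\ge z\}$ is large at $\omega$. This exists because $z=0$ qualifies. It is nondecreasing in $\omega$ and invariant under renaming. By maximality,
$$\{v^{-(d+k)}>\operatorname{par}(v,\omega)\}\ \text{ is not large at }\omega.\tag{9}$$
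The first inequality in (2) follows from Lemma 3.3(a). If the second failed, then Lemma 3.3(b) would apply to $\{v^{-c}>\operatorname{par}(v,\omega)\}$, and (1) would contradict (9).

Fix an agent $j$ and work at weight $w_j$. By Lemma 3.3(c) with $\mathcal U_0=\mathcal U_1$, together with (1), the up-set
$$\mathcal W_j=\{v_j^{-d}\ge\operatorname{par}(v_j,w_j)\}\cap\mathcal G$$
is large. For each agent $i$, let
$$\mathcal B_{ij}=\{v_i^{-(2d+k)}>\operatorname{par}(v_i,w_j)\}.$$
By (1) and (9), $\partial^d\mathcal B_{ij}$ is not large. Let $\mathcal H_j$ consist of all supersets of members of $\mathcal W_j\setminus\bigcup_i\mathcal B_{ij}$. The up-sets $\mathcal H_j,\mathcal B_{1j},\dots,\mathcal B_{nj}$ cover $\mathcal W_j$. Hence $\partial^d\mathcal H_j$ is large.

Now assign each item independently, giving it to agent $j$ with probability $w_j$. Agent $j$'s part $Q_j$ is distributed as $R_{w_j}$. By Lemma 3.3(a) and a union bound, some outcome has $Q_j\in\partial^d\mathcal H_j$ for every $j$. For this outcome, choose
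$$T_j\in\mathcal W_j\setminus\bigcup_i\mathcal B_{ij}\qquad\text{with}\qquad|T_j\setminus Q_j|\le d,$$
and put $A_j=T_j\cap Q_j$. These bundles are disjoint, and for all $i,j$ they satisfy
$$v_j(A_j)\ge\operatorname{par}(v_j,w_j),\qquad v_i^{-(2d+k)}(A_j)\le\operatorname{par}(v_i,w_j).$$

Since $|A_j|\ge(1-\varepsilon)w_jm-k_0-d$, at most $\varepsilon m+n(k_0+d)$ items are withheld. Giving each agent at most $k_0+d$ of these items reduces their number to at most $\varepsilon m$. The floors remain valid, and the ceilings hold after $3d+k+k_0\le c$ removals. ∎

For additive valuations, par values approximate weighted proportional shares.

**Corollary 3.4.** *If $v$ is additive and every item has value at most $v_{\max}$, then*
$$|\operatorname{par}(v,\omega)-\omega v(O)|\le2\varepsilon\,\omega v(O)+2c\,v_{\max}.$$
*In particular, the par standard is $\big(4\varepsilon+4c/(m\min_iw_i)\big)$-accurate.*

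*Proof.* The variable $v(R_p)$ has mean $\mu=pv(O)$ and standard deviation at most $\sqrt{\mu v_{\max}}\le\varepsilon\mu+v_{\max}/\varepsilon$. A median lies within one standard deviation of the mean. By (2), $\operatorname{par}(v,\omega)$ is at most a median of $v(R_\omega)$, and $\operatorname{par}(v,\omega)+cv_{\max}$ is at least a median of $v(R_{(1-\varepsilon)\omega})$. The bound follows because $c\ge1/\varepsilon$. Applying it to the counting valuation gives the accuracy. ∎

## 4 Complete Allocations

If no item may be withheld, an ordinary quantile can serve as the par value, at the price of many more removals.

**Proposition 4.1.** *There is a neutral standard $u$ under which every instance with monotone valuations has a complete $u$-EF$c$ allocation for $c=\lceil\sqrt{2m\ln(2n^2)}\,\rceil$. For fixed weights, this standard is $O(1/\sqrt m)$-accurate.*

*Proof.* Use (3), with the par value replaced by the least number $z(v,\omega)$ such that $\Pr[v(R_\omega)\le z(v,\omega)]\ge1/(2n)$. Allocate each item independently according to the weights. Each agent falls below her floor with probability less than $1/(2n)$.

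For agents $i,j$, let $f(S)$ be the least number of removals that bring $v_i(S)$ down to at most $z(v_i,w_j)$. Since $\Pr[f(A_j)=0]\ge1/(2n)$, McDiarmid's inequality gives $\mathbb Ef(A_j)\le\sqrt{m\ln(2n)/2}$. A second application gives $\Pr[f(A_j)>c]\le1/(2n^2)$. A union bound yields the allocation.

For the counting valuation, the same inequality gives $z(v,\omega)=\omega m\pm O(\sqrt{m\log n})$, which implies the accuracy. ∎

We now show that no standard extending weighted envy does substantially better. Neutrality is not needed here.

**Theorem 4.2.** *Consider three agents with weights $(1/5,2/5,2/5)$. Let $u$ be any standard with $u_{v,\omega}(x)=x/\omega$ for all additive $v$, and let $c\ge1$. If every profile of monotone submodular valuations has a complete weakly $u$-EF$c$ allocation, then $c=\Omega(\sqrt{m/\log m})$.*

The idea is that the two heavier agents can impose two ceilings on the lighter agent simultaneously. The standard must therefore let an agent whose valuation is the maximum of theirs accept a bundle below both ceilings. Repeating this argument $k$ times combines $2^k$ ceilings while losing only $O(ck)$ items. The next lemma shows that so many ceilings cannot all be respected.

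**Lemma 4.3.** *For each $\rho\in(0,1/2)$, the following holds for all sufficiently large $K_0$. Let $c\ge1$ be an integer, and let $X$ be a set of size $s\ge2$ with $s\ge K_0c^2\log s$. Put*
$$\gamma=\frac\rho{128c},\qquad k=\Big\lfloor\frac{\gamma s}{2c}\Big\rfloor,\qquad y=\Big\lfloor\frac s2\Big\rfloor .$$
*For every integer $t\in[\rho s,(1-\rho)s]$, there is a list of $2^k$ subsets of $X$ of size $y$ such that every $S\subseteq X$ with $|S|\ge t$ satisfies*
$$|S\cap Y|\ge\lceil(t/s+\gamma)y\rceil+2ck$$
*for some $Y$ in the list.*

*Proof.* It suffices to consider $|S|=t$. Let $j$ be the right-hand side of the last inequality. For large $K_0$, both $|j-t/2|$ and $|(y-j)-(s-t)/2|$ are at most $2\gamma s\le\rho s/2$.

Let $H_2$ denote binary entropy. The standard bounds $\binom ab\ge2^{aH_2(b/a)}/(a+1)$ and $H_2(p)\ge4p(1-p)$ give $\binom ab\ge2^{a-4(b-a/2)^2/a}/(a+1)$. Thus a uniformly random $Y\subseteq X$ of size $y$ has $|S\cap Y|=j$ with probability at least
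$$2^{-s}\binom tj\binom{s-t}{y-j}\ge\frac{2^{-32\gamma^2s/\rho}}{(s+1)^2}=\frac{2^{-\gamma s/(4c)}}{(s+1)^2}.$$
For large $K_0$, this is at least $s/2^k$. Hence $2^k$ independent choices of $Y$ all fail with probability at most $e^{-s}$. There are at most $2^s$ sets $S$, so some list works for all of them. ∎

*Proof of Theorem 4.2.* Suppose that $m\ge Kc^2\log m$ for a large constant $K$. For each profile below, $A$ denotes an allocation provided by the hypothesis. If agent $i$ has an additive valuation $p$ with item values at most $p_{\max}$, summing her two envy constraints gives
$$p(A_i)\ge w_ip(O)-2c\,p_{\max}.\tag{10}$$

Apply Lemma 4.3 with $\rho=1/10$, $X=O$, $t=\lceil m/5-2c\rceil$, and $11c$ in place of $c$. Let $\gamma,k,y$ be the resulting parameters. For $Y$ in the list, define
$$p_Y(S)=10|S|+|S\cap Y|,$$
and let $V=p_Y(O)=10m+y$. For a nonempty sublist $\mathcal Y$, define
$$f_{\mathcal Y}(S)=\min\Big\{3m,\ \max_{Y\in\mathcal Y}p_Y(S)\Big\},\qquad v_{\mathcal Y}(S)=1-2^{-f_{\mathcal Y}(S)}.$$
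Adding an item increases $f_{\mathcal Y}$ by at most $11$, and by at least $1$ unless it already equals $3m$.

The valuation $v_{\mathcal Y}$ is submodular. Indeed, if $f_{\mathcal Y}(S)<3m$, then every marginal value at $S$ is at least $2^{-f_{\mathcal Y}(S)-1}$, and every marginal value at a proper superset of $S$ is at most this number. If $f_{\mathcal Y}(S)=3m$, all of these marginal values vanish.

Say that $\mathcal Y$ *accepts* $z$ if, for $v=v_{\mathcal Y}$,
$$u_{v,1/5}(1-2^{-z})\ge u_{v,2/5}(1-2^{-3m}).$$
We use two facts.

(i) *If agent 2 or 3 has valuation $v_{\mathcal Y}$ and $\mathcal Y$ accepts $z$, then $f_{\mathcal Y}(A_1)\le z+11c$.* Her own value is at most $1-2^{-3m}$, even after adding items. Her envy constraint therefore forces $f_{\mathcal Y}^{-c}(A_1)\le z$.

(ii) *If agent 1 has valuation $v_{\mathcal Y}$ and $f_{\mathcal Y}(A_1)+11c\le z\le5m/2$, then $\mathcal Y$ accepts $z$.* Here $|A_1|\le m/4$, so another bundle has at least $3m/8$ items. On that bundle, $f_{\mathcal Y}$ equals $3m$ after any $c$ removals. Since $f^{+c}_{\mathcal Y}(A_1)\le z$, agent 1's envy constraint gives the claim.

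Let $z_\ell=V/5+55c+22c\ell$, and note that $z_k\le5m/2$. We prove by induction on $\ell\le k$ that every sublist of length $2^\ell$ accepts $z_\ell$.

For a sublist $\mathcal Y$ consisting of one set $Y$, give $v_{\mathcal Y}$ to agent 1 and $p_Y$ to the others. By (10), $p_Y(A_1)\le V/5+44c$, so (ii) applies with $z=z_0$. For the inductive step, split $\mathcal Y$ into halves $\mathcal Y',\mathcal Y''$ and use the profile $(v_{\mathcal Y},v_{\mathcal Y'},v_{\mathcal Y''})$. Since $f_{\mathcal Y}=\max\{f_{\mathcal Y'},f_{\mathcal Y''}\}$, fact (i) gives $f_{\mathcal Y}(A_1)\le z_\ell+11c$. By (ii), $\mathcal Y$ accepts $z_{\ell+1}$.

Finally, give agent 1 the counting valuation, and give the others $v_{\mathcal Y}$ for the entire list. By (i),
$$f_{\mathcal Y}(A_1)\le V/5+66c+22ck<3m.$$
By (10), $|A_1|\ge t$. Lemma 4.3 thus provides a set $Y$ in the list with
$$p_Y(A_1)\ge V/5-21c+\gamma y+22ck.$$
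It follows that $\gamma y\le87c$. As $\gamma=\Theta(1/c)$, this means that $m=O(c^2)$, a contradiction for large $K$. ∎

## 5 Envy and Withheld Items

Theorem 3.1 departs from the setting of Theorem 4.2 in two ways: it withholds items, and its standard agrees with weighted envy only approximately on additive valuations. We now show that, for most weight vectors, approximate agreement alone does not help a neutral standard. We also determine how much can be gained by withholding items.

**Theorem 5.1.** *Fix weights such that no $n-1$ agents have the same weight. There is a constant $K$, depending only on the weights, with the following property. Let $u$ be a neutral, $(1/K)$-accurate standard, let $c\ge1$, and let $0\le\varepsilon\le1/K$. If every profile of monotone valuations has a weakly $u$-EF$c$ allocation withholding at most $\varepsilon m$ items, then*
$$m\le2^{K(1+\varepsilon c)}\,c^2\log m .$$

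**Corollary 5.2.** *Fix such weights, let $0\le\varepsilon\le1/(5K)$, and let $m$ be large. Let $c^*$ be the least $c\geq1$ for which some neutral, $(1/K)$-accurate standard $u$ admits, for every monotone profile, a $u$-EF$c$ allocation withholding at most $\varepsilon m$ items. Then, with $1/0=\infty$,*
$$\Omega\Big(\min\Big\{\frac1\varepsilon,\sqrt{\frac m{\log m}}\Big\}\Big)\le c^*\le O\Big(\min\Big\{\frac{\log^2m}\varepsilon,\sqrt m\Big\}\Big).$$
*If $\varepsilon\ge m^{-1/3}$, then also $c^*=\Omega(\varepsilon^{-1}\log m)$.*

*Proof.* The lower bounds follow by rearranging the inequality in Theorem 5.1. For the upper bound, use Theorem 3.1 and Corollary 3.4 when they give $c\le\sqrt m$, and use Proposition 4.1 otherwise. ∎

To prove Theorem 5.1, we extract from the standard a notion of what each weight *demands*. The demanded fractions of $O$ sum to almost $1$. By Lemma 4.3, each fraction increases by $\Omega(1/c)$ when we pass to a set of half the size. After enough halvings, the demands exceed the supply.

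Choose $\rho>0$ such that $10n\rho$ is smaller than every weight and every difference between distinct weights. Assume that the hypotheses of the theorem hold but its conclusion fails. By taking $K$ large, we can make $\varepsilon$, $1/K$, and $c/m$ as small as needed in terms of the weights.

For each profile below, $A$ denotes an allocation provided by the hypothesis. Since at most $\varepsilon m$ items are withheld, some agent $h$ satisfies
$$|A_h|\ge(1-\varepsilon)w_hm,\qquad\text{and hence}\qquad|A_h|-c\ge(w_h-\rho)m.\tag{11}$$

### 5.1 Test Valuations

A *test* consists of an *active weight* $\alpha\in\{w_1,\dots,w_n\}$, an up-set $\mathcal U$, and a *margin* $r\in[c,\rho m]$. It has one *window* for each distinct weight:
$$W_\alpha=\big[(\alpha-2\rho)m+r,\ (\alpha+5n\rho)m\big],$$
$$W_\omega=\big[(\omega-2\rho)m-r,\ (\omega+5n\rho)m\big]\quad\text{for }\omega\ne\alpha.$$
The windows are disjoint and lie inside $(0,m)$. Each $W_\omega$, including the active one, contains $[(\omega-\rho)m,(\omega+\rho)m]$.

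The windows and the gaps around them partition $[0,m]$ into intervals, which we number $0,1,2,\dots$ from left to right. Let $g(S)$ be the number of the interval containing $|S|$. The valuation of the test is
$$v(S)=\begin{cases}2g(S)+1&\text{if }|S|\in W_\alpha\text{ and }S\in\mathcal U,\\ 2g(S)&\text{otherwise.}\end{cases}$$
It is monotone and satisfies $v(\emptyset)=0$. Let $P_\omega$ be twice the number of the window $W_\omega$.

**Lemma 5.3.** *For the valuation $v$ of a test, the numbers $u_{v,\omega}(P_\omega)$ with $\omega\ne\alpha$ have a common value $u^*$, and $u_{v,\alpha}(P_\alpha)\le u^*$. This inequality is strict if $\mathcal U$ contains every set of size at least $(\alpha-\rho)m$. It is an equality if $\mathcal U$ contains no set of size at most $(\alpha+\rho)m$.*

*Proof.* Give $v$ to any one agent $i$ and the counting valuation to all others. For $j\ne i$, accuracy gives
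$$\frac{|A_j|+c}{w_j}+\frac mK\ge\frac{|A_h|-c}{w_h}.$$
By (11) and the choice of $K$, this implies $|A_j|\ge(w_j-\rho/(2n))m$. Consequently,
$$|A_j|-c\ge(w_j-\rho)m\quad\text{for }j\ne i,\qquad|A_i|+c\le(w_i+\rho)m.$$
In particular, $v^{-c}(A_j)\ge P_{w_j}$ for $j\ne i$.

If $w_i\ne\alpha$, then $v^{+c}(A_i)\le P_{w_i}$. Agent $i$'s envy constraints give $u_{v,w_i}(P_{w_i})\ge u_{v,\omega}(P_\omega)$ for every weight $\omega$. Varying $i$ proves the first assertion.

Under the first condition on $\mathcal U$, take $w_i\ne\alpha$ and $w_j=\alpha$. Then $v^{-c}(A_j)>P_\alpha$, so the inequality is strict. Under the second condition, take $w_i=\alpha$. Then $v^{+c}(A_i)\le P_\alpha$, which gives $u_{v,\alpha}(P_\alpha)\ge u^*$. ∎

If $u_{v,\alpha}(P_\alpha)<u^*$, we call the test *demanding*, and say that $\alpha$ *demands $\mathcal U$ at margin $r$*.

**Lemma 5.4.** *The following hold, with all margins in $[c,\rho m]$.*

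(a) *There are integers $t_\omega$ with $|t_\omega-\omega m|\le\rho m$ and $\sum_it_{w_i}\ge(1-\varepsilon)m-nc$ such that each weight $\omega$ demands $\{S:|S|\ge t_\omega\}$ at margin $\rho m$.*

(b) *If each weight $\omega$ demands an up-set $\mathcal U_\omega$ at a common margin $r$, then there are disjoint bundles $A_i\in\partial^c\mathcal U_{w_i}$.*

(c) *Suppose that $\alpha$ demands $\mathcal U$ at margin $r+2c$. Let $\mathcal U_0,\mathcal U_1,\mathcal V_0,\mathcal V_1$ be up-sets with $\mathcal U\subseteq\mathcal U_0\cup\mathcal U_1$ and $\partial^{2c}\mathcal U_b\subseteq\mathcal V_b$. Then $\alpha$ demands $\mathcal V_0$ or $\mathcal V_1$ at margin $r$.*

*Proof.* Consider a profile of test valuations. Call agent $i$ *content* if $u_{v_i,w_i}(v_i^{+c}(A_i))$ is at least the number $u^*$ of her test. Lemma 5.3 and the envy constraints yield the following facts.

- **(F1)** If $i$ is content, then $|A_i|+c$ is at least the lower end of her window for $w_i$.
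- **(F2)** Suppose that $|A_j|-c$ is at least the lower end of $i$'s window for $w_j$. If $w_j$ is not $i$'s active weight, or if her test is not demanding, then $i$ is content.

By (F2) and (11), every agent with a non-demanding test is content.

If all agents are content, then (F1) gives $|A_i|\ge(w_i-4\rho)m$ for all $i$. This implies $|A_i|+c\le(w_i+5n\rho)m$, so no agent passes her own window even after $c$ additions. In that case two more facts hold.

- **(F3)** If $i$ has a demanding test with active weight $w_i$ and up-set $\mathcal U$, then $A_i\in\partial^c\mathcal U$. Indeed, being content requires $v_i^{+c}(A_i)>P_{w_i}$.
- **(F4)** If $i$ has a non-demanding test with active weight $\alpha\ne w_i$, then $v_i^{-c}(A_j)\le P_\alpha$ for every agent $j$ of weight $\alpha$. Indeed, the left-hand side of her envy constraint is at most $u^*=u_{v_i,\alpha}(P_\alpha)$.

(a) Let $t_\omega$ be the largest integer $t$ such that $\omega$ demands $\{S:|S|\ge t\}$ at margin $\rho m$. By Lemma 5.3, it exists and satisfies $|t_\omega-\omega m|\le\rho m$. Order the distinct weights cyclically. Give each agent the test whose active weight $\omega$ follows her own, with up-set $\{S:|S|\ge t_\omega+1\}$ and margin $\rho m$. No test is demanding, so all agents are content. By (F4), $|A_j|-c\le t_{w_j}$ for every $j$. Summing over $j$ proves the claim.

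(b) Give each agent the demanding test of her own weight. By (F2) and (11), every agent $j$ with $w_j\ne w_h$ is content. For such an agent, (F1) gives
$$|A_j|-c\ge(w_j-2\rho)m+r-2c\ge(w_j-2\rho)m-r.$$
By (F2), the agents of weight $w_h$ are content as well. Now apply (F3).

(c) Suppose that neither $\mathcal V_b$ is demanded. Give the agents of weight $\alpha$ the test $(\alpha,\mathcal U,r+2c)$. By the assumption on the weights, at least two agents remain. Give them the tests $(\alpha,\mathcal V_0,r)$ and $(\alpha,\mathcal V_1,r)$, using each at least once.

Each remaining agent $j$ is content, so (F1) gives $|A_j|-c\ge(w_j-2\rho)m-(r+2c)$. By (F2), the agents of weight $\alpha$ are also content. Let $i$ be one of them. By (F1) and (F3), we have $|A_i|-c\ge(\alpha-2\rho)m+r$ and $A_i\in\partial^c\mathcal U_b$ for some $b$.

After any $c$ removals, $A_i$ therefore belongs to $\mathcal V_b$, and its size is in or above the active window of the test $(\alpha,\mathcal V_b,r)$. Its value under that test exceeds $P_\alpha$, contradicting (F4). ∎

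### 5.2 Repeated Halving

*Proof of Theorem 5.1.* Let $\gamma=\rho/(128c)$ and $L=\lceil\varepsilon/\gamma\rceil+1$. For $0\le\ell\le L$, let
$$s_\ell=\lfloor m/2^\ell\rfloor,\qquad k_\ell=\lfloor\gamma s_\ell/(2c)\rfloor.$$
Take $K_0>256/\rho$ as in Lemma 4.3. We have assumed that $m>2^{K(1+\varepsilon c)}c^2\log m$, and we have $L\le128\varepsilon c/\rho+2$. For large $K$, it follows that
$$s_L\ge K_0c^2\log m.\tag{12}$$
In particular, $k_\ell\ge1$ and $\gamma s_\ell\ge1$ for all $\ell\le L$.

Define margins by $r_0=\rho m$ and $r_{\ell+1}=r_\ell-2ck_\ell$. They are all at least $\rho m-2\gamma m\ge c$. Let $t_\omega$ be as in Lemma 5.4(a).

We claim that for each weight $\omega$ and each $\ell\le L$, there are a set $X$ of size $s_\ell$ and an integer $t$ such that $\omega$ demands $\{S:|S\cap X|\ge t\}$ at margin $r_\ell$, and
$$\frac{t_\omega}m+\ell\gamma\le\frac t{s_\ell}\le\frac{t_\omega}m+2\ell\gamma.\tag{13}$$
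For $\ell=0$, this is Lemma 5.4(a).

Suppose that the claim holds for some $\ell<L$. Since $2L\gamma\le2\varepsilon+4\gamma\le\rho$, we have $t/s_\ell\in[\rho,1-\rho]$. Put $t'=\lceil(t/s_\ell+\gamma)s_{\ell+1}\rceil$. By Lemma 4.3, the demanded up-set is covered by $2^{k_\ell}$ up-sets of the form
$$\{S:|S\cap Y|\ge t'+2ck_\ell\},\qquad|Y|=s_{\ell+1}.$$
Apply Lemma 5.4(c) $k_\ell$ times. Each application keeps half of the sets $Y$, lowers their threshold by $2c$, and lowers the margin by $2c$. In the end, $\omega$ demands $\{S:|S\cap Y|\ge t'\}$ at margin $r_{\ell+1}$ for a single $Y$. The ratio $t'/s_{\ell+1}$ satisfies (13), which completes the induction.

By neutrality, we may use the same set $X$ for all weights at level $L$. Lemma 5.4(b) then gives disjoint bundles with
$$|A_i\cap X|\ge(t_{w_i}/m+L\gamma)s_L-c.$$
Summing over the agents and dividing by $s_L$, we obtain
$$1\ \ge\ 1-\varepsilon-\frac{nc}m+nL\gamma-\frac{nc}{s_L}\ \ge\ 1+n\gamma-\frac{2nc}{s_L}.$$
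Hence $s_L\le2c/\gamma=256c^2/\rho$, contradicting (12). ∎

The theorem remains true if the allocations are required to exist only for subadditive profiles. Adding a large constant to the value of every nonempty bundle makes a test valuation subadditive and does not affect the proof.

## 6 Discussion and Future Work

We have shown that an agent with any monotone valuation can be given one consistent way of comparing unequal entitlements. If a small constant fraction of the items may be withheld, her envy can be limited to polylogarithmically many items. For the weights and standards covered by our lower bounds, insisting on a complete allocation raises this number to about $\sqrt m$. By contrast, one item suffices for complete allocations when the weights are equal or the valuations are additive.

Our lower bounds concern standards. They do not apply to notions that leave some pairs incomparable, or that assess a bundle through its parts or its marginal contribution. This includes the notions of Montanari et al. [2024] and the partition-based variant mentioned by Chakraborty et al. [2021]. Theorem 4.2 shows that some such departure is necessary for any extension of WEF1 that is always satisfiable by a complete allocation under submodular valuations.

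Several questions remain. For fixed weights and a small constant $\varepsilon$, our bounds are $\Omega(\log m)$ and $O(\log^2m)$, and it would be interesting to close this gap. Theorem 5.1 does not cover weight vectors in which all but one agent have the same weight, which includes the case of two agents. We also do not know whether par values and the corresponding allocations can be computed efficiently. Finally, some class between additive and submodular valuations, such as gross substitutes, may admit a standard for which a constant number of items suffices.
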